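# A Derivative-Free Method with Sharp R-Linear Rate for Smooth Symmetric Cone Complementarity Problems under the Uniform Cartesian P-Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proved that a nonmonotone derivative-free method converges R-linearly on smooth, strongly monotone symmetric cone complementarity problems, provided that a parameter in its search direction is small. We enlarge that direction to a set of at most $m+2$ vectors, where $m$ is the number of simple factors of the cone. The resulting method converges globally and R-linearly, for every value of the parameter, whenever the mapping $F$ is continuously differentiable, is $L$-Lipschitz, and has the uniform Cartesian P-property with modulus $\rho<L$. If the Jacobian is also locally Lipschitz, a finite-difference Krylov correction makes the error after $N$ evaluations of $F$, in exact arithmetic, at most $q^N\exp(TN^{3/4})$, where
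$$q=2\sin\frac{\pi\beta}{4\pi-2\beta},\qquad \beta=\arccos\frac{\rho}{L}.$$
The constant $T$ is polynomially bounded in $m$, $L/\rho$, $1/\beta$, the Lipschitz constant of the Jacobian, the initial merit value, and either the rank of the cone or the logarithm of an inverse spectral gap at the solution. It does not otherwise depend on the dimension. No deterministic method using only values of $F$ attains a factor smaller than $q$ uniformly in the dimension, even on affine strongly monotone problems.

**Key words:** Symmetric cone complementarity problem, implicit Lagrangian, derivative-free methods, Cartesian P-property, optimal linear convergence.

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathbb V=\mathbb V_1\times\cdots\times\mathbb V_m$ of dimension $n$ and rank $r$, with simple factors $\mathbb V_i$ and cone of squares $\mathcal K$. For a continuously differentiable $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with
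$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0.\tag{1}$$
Nonlinear, second-order cone and semidefinite complementarity problems all have this form. We study how fast (1) can be solved when only values of $F$ are available.

Our merit function is the implicit Lagrangian of Mangasarian and Solodov [14], carried over to symmetric cones by Kong, Tunçel and Xiu [12]. For a fixed $\alpha>1$ it is $\Psi_\alpha(\zeta):=\psi_\alpha(\zeta,F(\zeta))$, where
$$\psi_\alpha(x,y):=\langle x,y\rangle+\frac1{2\alpha}\Big\{\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big\}$$
and $(\cdot)_+$ is the projection onto $\mathcal K$. Building on [15], Pan and Chen [18] combined the direction
$$d_\theta(\zeta):=-\theta\nabla_x\psi_\alpha(\zeta,F(\zeta))-(1-\theta)\nabla_y\psi_\alpha(\zeta,F(\zeta))\tag{2}$$
with a nonmonotone line search. Their main result [18, Theorem 4.2] gives R-linear convergence when $F$ is strongly monotone and Lipschitz, its Jacobian is Lipschitz on a bounded set, and $\theta$ lies below a problem-dependent threshold.

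Other derivative-free results also rely on some form of monotonicity. The extragradient method needs $O((L/\rho)\log(1/\epsilon))$ evaluations to reach accuracy $\epsilon$ for an $L$-Lipschitz, $\rho$-strongly monotone mapping, differentiable or not; see [22, 2]. Li, Meng and Yang [13] obtain linear convergence for nonsmooth mappings whose Jacobians are uniformly positive along one vector, which in our setting is $\nabla_y\psi_\alpha$.

The error bounds for $\Psi_\alpha$, on the other hand, hold under the uniform Cartesian P-property [6, 12], which does not imply monotonicity. Problems with P-type properties can be solved by methods that use Jacobians, such as [7], but a finite-difference Jacobian costs $n$ evaluations. An error bound alone cannot remove this cost: without products with the transpose, even orthogonal linear systems require about $n/2$ matrix-vector products [8, Theorem 1.2].

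This paper shows that the uniform Cartesian P-property permits exactly the same worst-case linear factor as strong monotonicity. For Lipschitz, continuously differentiable mappings with this property we prove the following.

- A line search along $d_\theta$ and at most $m+1$ further vectors converges globally and R-linearly for every $\theta\in[0,1]$ (Theorem 4.1). Strong monotonicity, the threshold on $\theta$ and the Lipschitz continuity of the Jacobian are all dropped. Some change to the algorithm of [18] is necessary for this (Example 5.1).
- If the Jacobian is locally Lipschitz, an added Krylov correction gives the error bound $q^N\exp(TN^{3/4})$ after $N$ evaluations (Theorem 4.2, our main result). Here
$$q=q(\kappa):=2\sin\frac{\pi\beta}{4\pi-2\beta},\qquad\beta:=\arccos\frac1\kappa,\qquad\kappa:=\frac L\rho,\tag{3}$$
so that $q=1-4/(3\sqrt3\,\kappa)+O(\kappa^{-2})$. The constant $T$ involves $m$ and either $r$ or a spectral gap at the solution, but not $n$ itself. The method uses no problem constants, and strict complementarity is not assumed.
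- No deterministic method achieves a smaller factor uniformly in $n$ (Theorem 5.1).

We know of no earlier derivative-free method for this class whose linear rate per evaluation is independent of the dimensions of the blocks.

The number (3) comes from Beckermann, Goreinov and Tyrtyshnikov [3], who obtained it for GMRES [20] applied to matrices with positive definite symmetric part. Two steps allow us to reach it without that hypothesis. First, a Jacobian with the Cartesian P-property becomes positive definite on a subspace of codimension at most $2m$ once its blocks are suitably weighted (Proposition 3.2). Second, GMRES keeps the factor $q$ on such operators, although it knows neither the weights nor the subspace (Proposition 3.3).

We write $t^+:=\max\{t,0\}$ for real $t$, and $F'$ for the Jacobian of $F$. The $i$th block of $x\in\mathbb V$ is $x_i$, which is also regarded as an element of $\mathbb V$. Arithmetic is exact, and only evaluations of $F$ are counted.

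## 2 Preliminaries

The following facts are in [9]. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and denote the unit element by $e$. Each $z\in\mathbb V$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ic_i$, in which the Jordan frame $\{c_i\}$ is a union of frames of the blocks. The $c_i$ are orthonormal, lie in $\mathcal K$ and sum to $e$. We have $z_+=\sum\lambda_i^+c_i$, and we put $|z|:=\sum|\lambda_i|c_i$. Note that $\|z^2\|\le\|z\|^2$, and that $\|z\|\le\operatorname{tr}z$ for $z\in\mathcal K$.

The frame gives an orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb E_{ij}$. Each $\mathbb E_{ij}$ lies in a single block, and multiplication by $\sum t_ic_i$ acts on it as the scalar $(t_i+t_j)/2$. For an index set $\mathcal I$, the orthogonal projector onto $\bigoplus_{i,j\in\mathcal I}\mathbb E_{ij}$ is the quadratic representation of $\sum_{i\in\mathcal I}c_i$, so it maps $\mathcal K$ into $\mathcal K$.

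Let $D(z)$ be the linear operator that acts on $\mathbb E_{ij}$ as the scalar
$$\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},\qquad\text{with }\frac00:=\frac12 .$$
It is self-adjoint and block diagonal, and $0\preceq D(z)\preceq I$.

For $\zeta\in\mathbb V$ set
$$u:=\nabla_x\psi_\alpha(\zeta,F(\zeta)),\quad v:=\nabla_y\psi_\alpha(\zeta,F(\zeta)),\quad h(\zeta):=\|u+v\|^2,\quad R(\zeta):=\zeta-(\zeta-F(\zeta))_+ .$$
Then $\nabla\Psi_\alpha(\zeta)=u+F'(\zeta)^Tv$, and the solutions of (1) are the zeros of $R$.

**Lemma 2.1** ([12]; [18, Lemma 3.1, Proposition 3.1 and (13)]) *There is $c_\alpha\ge1$, depending only on $\alpha$, such that:*

(a) *$\nabla\psi_\alpha$ is Lipschitz continuous with constant $c_\alpha$;*

(b) *$\langle u_i,v_i\rangle\ge0$ for $i=1,\dots,m$;*

(c) *each of $\Psi_\alpha(\zeta)$, $h(\zeta)$ and $\|R(\zeta)\|^2$ is at most $c_\alpha$ times each of the others.*

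Part (b) is the inequality $\langle u,v\rangle\ge0$ of those papers, applied in each factor $\mathbb V_i$.

The following is assumed throughout Sections 3 and 4.

**Assumption A.** *$F$ is continuously differentiable, and there are $0<\rho<L$ such that, for all $\zeta,\xi\in\mathbb V$,*
$$\|F(\zeta)-F(\xi)\|\le L\|\zeta-\xi\|,\qquad\sum_{i=1}^m\langle\zeta_i-\xi_i,F_i(\zeta)-F_i(\xi)\rangle^+\ge\rho\|\zeta-\xi\|^2.\tag{4}$$

The *uniform Cartesian P-property* with modulus $\rho$ requires a single term of this sum to be at least $\rho\|\zeta-\xi\|^2$. Both that property and $\rho$-strong monotonicity imply the second inequality in (4) with the same $\rho$. Conversely, (4) implies the uniform Cartesian P-property with modulus $\rho/m$. By taking limits, every Jacobian $F'(\zeta)$ satisfies (4) as a linear mapping.

Any difference quotient $\|F(\zeta)-F(\xi)\|/\|\zeta-\xi\|$ lies in $[\rho,L]$. Dividing $F$ by one such quotient costs one extra evaluation and changes neither (1) nor $\kappa$. We suppose this has been done, so that
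$$\kappa^{-1}\le\rho\le1\le L\le\kappa .$$
All later constants refer to the normalized mapping.

Finally, we record some properties of (3). Put $x=\pi\beta/(4\pi-2\beta)\in[\beta/4,\pi/6]$. Then $1/4\le dx/d\beta\le2x/\beta$, $\;d\beta/d\log\kappa=\cot\beta\le1/\beta$, and $\pi/2-\beta\ge1/\kappa$. Since $q=2\sin x$, these give
$$\frac\beta\pi\le q\le1-\frac{\sqrt3}{4\kappa},\qquad0\le\frac{d\log q}{d\log\kappa}\le\frac2{\beta^2}.\tag{5}$$

Let $g$ be the Green function, with pole at infinity, of the exterior of the circular segment
$$\Omega(\rho,L):=\{t\in\mathbb C:\operatorname{Re}t\ge\rho,\ |t|\le L\}.$$
With $a=Le^{\mathrm i\beta}$ and $\chi=\pi/(2\pi-\beta)$, the map $t\mapsto((t-\bar a)/(a-t))^\chi$ takes this exterior conformally onto the upper half-plane. It sends $\infty$ to $e^{\mathrm i\chi\pi}$ and $0$ to $e^{\mathrm i\chi(\pi-2\beta)}$. Hence, as in [3],
$$\exp(-g(0))=\frac{\sin\chi\beta}{\sin\chi(\pi-\beta)}=2\sin\frac{\chi\beta}2=q(\kappa).\tag{6}$$

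## 3 Properties of $\Psi_\alpha$ and of the linearized problem

This section provides a descent direction for $\Psi_\alpha$ and the estimates needed for the Krylov correction. We start from a standard error bound argument, in a form that covers both $R$ and its linearization.

**Lemma 3.1** *Let $G:\mathbb V\to\mathbb V$ satisfy (4). Let $\Pi:\mathbb V\to\mathbb V$ satisfy*
$$\langle(\Pi x-\Pi y)_i,\,(x-y-\Pi x+\Pi y)_i\rangle\ge0\quad\text{for all }x,y,i .$$
*Then $\Phi(\zeta):=\zeta-\Pi(\zeta-G(\zeta))$ satisfies*
$$(2\kappa)^{-1}\|\zeta-\xi\|\le\|\Phi(\zeta)-\Phi(\xi)\|\le3L\|\zeta-\xi\|.$$

**Proof.** Put $a=\zeta-\xi$, $b=G(\zeta)-G(\xi)$ and $y=\Phi(\zeta)-\Phi(\xi)$. The hypothesis reads $\langle a_i-y_i,y_i-b_i\rangle\ge0$, so $\langle a_i,b_i\rangle\le\langle y_i,a_i+b_i\rangle$. Summing positive parts gives $\rho\|a\|^2\le2L\|y\|\|a\|$. The hypothesis also makes $\Pi$ nonexpansive, so $\|y\|\le\|a\|+\|a-b\|\le3L\|a\|$. □

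The lemma applies to $\Phi=R$. Thus $R$ is injective with closed range, and the range is open by invariance of domain. Therefore (1) has exactly one solution $\zeta^*$, and
$$(2\kappa)^{-1}\|\zeta-\zeta^*\|\le\|R(\zeta)\|\le3L\|\zeta-\zeta^*\|.\tag{7}$$

For $\zeta\ne\zeta^*$ define
$$\mathcal D(\zeta):=\Big\{d_\theta(\zeta),\ -\sqrt{h(\zeta)}\frac u{\|u\|},\ -\sqrt{h(\zeta)}\frac{v_1}{\|v_1\|},\ \dots,\ -\sqrt{h(\zeta)}\frac{v_m}{\|v_m\|}\Big\},$$
omitting any vector whose denominator is zero. By Lemma 2.1(b), $u$, $v$ and all members of $\mathcal D(\zeta)$ have norm at most $\sqrt{h(\zeta)}$.

**Proposition 3.1** *For every $\zeta\neq\zeta^*$, some $d\in\mathcal D(\zeta)$ satisfies*
$$\langle\nabla\Psi_\alpha(\zeta),d\rangle\le-\frac{h(\zeta)}{3\kappa\sqrt m}.$$

**Proof.** Write $J=F'(\zeta)$ and $h=h(\zeta)$. If $\|u\|\ge2L\|v\|$, then $\langle\nabla\Psi_\alpha(\zeta),u\rangle\ge\|u\|^2/2$ and $\sqrt h\le3\|u\|/2$. So the derivative along $-\sqrt h\,u/\|u\|$ is at most $-h/3$.

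Otherwise $\sqrt h\le3L\|v\|$. For the indices with $v_i\ne0$ put
$$a_i=\|v_i\|,\qquad y_i=v_i/a_i,\qquad B_{ij}=\langle y_i,Jy_j\rangle,\qquad b_i=\langle\nabla\Psi_\alpha(\zeta),y_i\rangle^+ .$$
Lemma 2.1(b) gives $b_i\ge\langle u_i,y_i\rangle+(B^Ta)_i\ge(B^Ta)_i$. Hence $b=(B+\Lambda)^Ta$ for a nonnegative diagonal matrix $\Lambda$.

For any real vector $t$, apply (4) to $J$ at $\sum t_iy_i$. This yields
$$\rho\|t\|^2\le\sum_i\big(t_i(Bt)_i\big)^+\le\sum_i\big(t_i((B+\Lambda)t)_i\big)^+\le\|t\|\,\|(B+\Lambda)t\|.$$
So the singular values of $B+\Lambda$, and of its transpose, are at least $\rho$. Consequently $\max_ib_i\ge\rho\|v\|/\sqrt m\ge\sqrt h/(3\kappa\sqrt m)$, which proves the claim. □

The next result measures how far a Jacobian can be from strong monotonicity. For two quadratic forms, Yuan's lemma [23] gives weights with no exceptional subspace. For more forms, the connection between quadratic inequalities and the inertia of their combinations is due to Agrachev; see [1]. We prove directly the version needed here.

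**Proposition 3.2** *Let $J$ be linear and satisfy (4). There are weights $w_i\in[1/\kappa,1]$ and a subspace $X$ of codimension at most $2m$ such that $Wx:=(w_1x_1,\dots,w_mx_m)$ satisfies*
$$\langle Wx,Jx\rangle\ge\rho\|x\|^2\qquad\forall x\in X.$$

**Proof.** For $w\in[0,1]^m$ and the corresponding $W$, let $B_w=\frac12(WJ+J^TW)-\rho I$. Let $N_w$ be the negative semidefinite part of $B_w$. It is the projection of $B_w$ onto a closed convex cone, so it is Lipschitz in $w$.

Suppose that $\operatorname{rank}N_w\ge m+1$ for every $w$. By compactness, the $(m+1)$th singular value of $N_w$ is bounded away from zero. Take an $\epsilon$-net of the cube with $O(\epsilon^{-m})$ points. If $\|y\|\le1$ and $N_wy=0$ for some $w$, then $\|N_{w'}y\|=O(\epsilon)$ for some net point $w'$. For fixed $w'$, this confines $m+1$ orthogonal coordinates of $y$ to intervals of length $O(\epsilon)$. All such $y$ therefore lie in a set of volume $O(\epsilon^{-m}\epsilon^{m+1})$. Letting $\epsilon\to0$, we find a $y$ with $N_wy\ne0$ for all $w$.

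The vector $x(w):=N_wy$ is continuous in $w$, and $\langle x(w),B_wx(w)\rangle=\langle y,N_w^3y\rangle<0$. Put $Q_i(w)=\langle x_i(w),(Jx(w))_i\rangle$. By Brouwer's theorem, some $w$ equals the projection of $w+Q(w)$ onto the cube. At this point $Q_i>0$ forces $w_i=1$, and $Q_i<0$ forces $w_i=0$. Thus
$$\sum_iQ_i^+=\sum_iw_iQ_i<\rho\|x(w)\|^2,$$
contradicting (4).

Hence, for some $w$, the required inequality holds on a subspace $X_0$ of codimension at most $m$. Let $Y$ be the sum of the blocks with $w_i<1/\kappa$. A nonzero $x\in Y$ has $\langle Wx,Jx\rangle<\rho\|x\|^2$. So $Y\cap X_0=\{0\}$ and $\dim Y\le m$. Take $X=X_0\cap Y^\perp$ and replace the weights below $1/\kappa$ by $1$. □

We now show that this weak form of positivity is enough for GMRES. Determinant and singular value arguments were used to study perturbations of GMRES in [16, 4]. Here they are combined with a maximum principle on two overlapping domains, one for each of two inner products, in order to keep the exact factor $q$.

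**Proposition 3.3** *Let $W$ be self-adjoint with $\kappa^{-1}I\preceq W\preceq I$. Let $A_0$ be a linear operator such that*
$$\|A_0\|\le L,\qquad\|A_0^{-1}\|\le5\kappa^2,\qquad\langle Wx,A_0x\rangle\ge\rho\langle Wx,x\rangle\quad\forall x\in X,\tag{8}$$
*where $X$ has codimension at most $2m$. Let $p\ge1$ be an integer and let $\|A-A_0\|\le1/(10\kappa^2p)$. Then for every $b\in\mathbb V$, with $\mathcal S=\operatorname{span}\{b,Ab,\dots,A^{p-1}b\}$,*
$$\operatorname{dist}(b,A\mathcal S)\le(p+1)^{T_0}q^p\|b\|,$$
*where $T_0$ is bounded by a polynomial in $m$, $\kappa$ and $1/\beta$.*

**Proof.** Complexify all spaces, which does not change the distance in question. We use the two inner products $\langle x,y\rangle_1=\langle Wx,y\rangle$ and $\langle x,y\rangle_2=\langle x,y\rangle$. With $\eta=1/(10p)$, the hypotheses give
$$\|A\|\le(1+\eta)L,\qquad\|A^{-1}\|\le10\kappa^2,\qquad\operatorname{Re}\langle x,Ax\rangle_1\ge(1-\eta)\rho\|x\|_1^2\quad(x\in X).$$
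If $b,\dots,A^pb$ are dependent, then $A\mathcal S=\mathcal S$ and the distance is zero. So assume that they are independent and that $\|b\|=1$.

*A volume identity.* For $j=1,2$ and $t\in\mathbb C$ put
$$r_j(t)=\operatorname{dist}_j(b,(A-t)\mathcal S),\qquad\mu_j=\operatorname{dist}_j(A^pb,\mathcal S)>0 .$$
For a linear map $Y$ on $\mathcal S$, let $\operatorname{vol}_jY$ be the product of its $p$ singular values in the $j$th inner product. The systems
$$b,\ (A-t)b,\ \dots,\ (A-t)A^{p-1}b\qquad\text{and}\qquad b,\ Ab,\ \dots,\ A^pb$$
differ by a unit triangular transformation, so they span parallelepipeds of equal volume. Dividing by the volume of $b,\dots,A^{p-1}b$ gives
$$r_j(t)\operatorname{vol}_j\big((A-t)|_{\mathcal S}\big)=\mu_j.\tag{9}$$
Also $\kappa^{-1/2}r_2\le r_1\le r_2\le1$. Put $G=-\log r_2\ge0$. We seek a lower bound on $G(0)$.

*Two comparison operators.* Let $P_1$ be the $\langle\cdot,\cdot\rangle_1$-orthogonal projector onto $\mathcal S\cap X$. Let $P_2$ be the $\langle\cdot,\cdot\rangle_2$-orthogonal projector onto $\mathcal S$. Define operators on $\mathcal S$ by
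$$A_1=P_1AP_1+\rho(I-P_1),\qquad A_2=P_2A.$$
Then $\operatorname{Re}\langle x,A_1x\rangle_1\ge(1-\eta)\rho\|x\|_1^2$ on all of $\mathcal S$, and $\|A_2\|\le(1+\eta)L$. Both operators agree with $A$ on $\{x\in\mathcal S\cap X:Ax\in\mathcal S\cap X\}$, which has codimension at most $4m+1$ in $\mathcal S$. Hence $A|_{\mathcal S}-A_j$ has rank at most $5m$.

Set $\rho'=(1-2\eta)\rho$, $L'=(1+2\eta)L$, and
$$\Delta_1=\{t:\operatorname{Re}t\le\rho'\},\qquad\Delta_2=\{t:|t|\ge L'\}.$$
In the $j$th inner product, $A-t$ and $A_j-t$ have norm at most $|t|+2\kappa^2$. The smallest singular value is at least $\max\{\eta\kappa^{-3},|t|-2\kappa^2\}$ in each of the following cases:

- for $A_j-t$, when $t\in\Delta_j$;
- for $A-t$, when $t\in\Delta_2\cup\{0\}$.

The ratio of the upper bound to the lower bound is at most $60\kappa^5p$.

If $\operatorname{rank}(Y-Z)\le k$, then the decreasingly ordered singular values satisfy $\sigma_{i+k}(Y)\le\sigma_i(Z)$. It follows that
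$$\operatorname{vol}Y\le\max\{1,\|Y\|/\sigma_{\min}(Z)\}^k\operatorname{vol}Z.$$
Apply this in both directions and use (9). With $f_j(t)=\log(|\det(A_j-t)|/\mu_j)$ and $K=6m\log(60\kappa^5p)$, we obtain
$$f_j\ge G-K\ \text{ on }\Delta_j,\qquad f_j\le G+K\ \text{ on }\Delta_j\cap(\Delta_2\cup\{0\}).\tag{10}$$

*The maximum principle.* Let $g$ be the Green function of the exterior of $\Omega'=\Omega(\rho',L')$, and put $\varphi_j=pg-f_j-K$. The polynomial $\det(A_j-t)$ has degree $p$ and no zero in $\Delta_j$. So $\varphi_j$ is bounded and continuous on $\Delta_j$, and harmonic in its interior. By (10),
$$\varphi_j\le0\ \text{ on }\partial\Delta_j\cap\Omega',\qquad|\varphi_1-\varphi_2|\le2K\ \text{ on }\Delta_1\cap\Delta_2 .$$
Let $S_j=\sup_{\Delta_j}\varphi_j^+$. The line $\partial\Delta_1$ consists of the chord of $\Omega'$ and two rays in $\Delta_2$. Hence $S_1\le S_2+2K$.

From any point of the arc $\partial\Delta_2\setminus\Omega'$, the chord subtends the angle $\arccos(\rho'/L')\ge\beta$. Poisson's formula for the half-plane therefore gives $\varphi_1\le(1-\beta/\pi)S_1$ on that arc. The maximum principle on $\Delta_2$ now yields $S_2\le(1-\beta/\pi)S_1+2K$.

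Together the two inequalities give $S_1\le4\pi K/\beta$. By (10) at $t=0$,
$$G(0)\ge pg(0)-(2+4\pi/\beta)K.$$
Since $L'/\rho'\le\kappa\exp(1/p)$, equations (5) and (6) give $\exp(-pg(0))\le\exp(2/\beta^2)\,q^p$. The stated bound on $r_2(0)=\exp(-G(0))$ follows. □

The projection onto $\mathcal K$ is strongly semismooth [21]. We end the section with a quantitative version whose constant is independent of the dimension.

**Lemma 3.2** *If $\tilde z$ has no nonzero eigenvalue in $(-\tau,\tau)$, where $\tau>0$, then for every $z\in\mathbb V$,*
$$\|z_+-\tilde z_+-D(z)(z-\tilde z)\|\le5\|z-\tilde z\|^2/\tau .$$

**Proof.** Write $z=\sum\lambda_ic_i$, $\tilde z=\sum\mu_j\tilde c_j$, $y=z-\tilde z$ and $S=2D(z)-I$. The vector to be estimated is $f/2$, where $f=|z|-|\tilde z|-Sy$.

The matrix $\pi_{ij}=\langle c_i,\tilde c_j\rangle$ is doubly stochastic. Therefore
$$\|y\|^2=\sum\pi_{ij}(\lambda_i-\mu_j)^2\ge\sum\pi_{ij}(|\lambda_i|-|\mu_j|)^2=\big\||z|-|\tilde z|\big\|^2 .$$
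The definition of $D(z)$ gives $|z|\circ Sy=z\circ y$ and $Sz=|z|$. Using $|z|^2=z^2$ and $|\tilde z|^2=\tilde z^2$, we get
$$2|z|\circ f=(|z|-|\tilde z|)^2-y^2,$$
whose norm is at most $2\|y\|^2$.

Let $\mathcal I=\{i:|\lambda_i|<\tau/2\}$, and let $P$ be the orthogonal projector onto $\bigoplus_{i,j\in\mathcal I}\mathbb E_{ij}$. On every other Peirce space, multiplication by $2|z|$ is a scalar at least $\tau/2$. Thus $\|f-Pf\|\le4\|y\|^2/\tau$.

Next, $f=S\tilde z-|\tilde z|=(S-I)\tilde z_+-(S+I)(-\tilde z)_+$. The projector $P$ commutes with $S$ and preserves $\mathcal K$, and $\|S\|\le1$. Hence
$$\|Pf\|\le2\operatorname{tr}(P|\tilde z|)=2\sum_{i\in\mathcal I}\sum_j\pi_{ij}|\mu_j|\le8\|y\|^2/\tau ,$$
because $(\lambda_i-\mu_j)^2\ge\tau|\mu_j|/4$ for $i\in\mathcal I$. By orthogonality, $\|f\|\le\sqrt{80}\,\|y\|^2/\tau$. □

## 4 Nonmonotone derivative-free algorithm

We first define the Krylov correction $\mathcal N_p(\xi)$ of a point $\xi\ne\zeta^*$, for an integer $p\ge1$. It is a semismooth Newton step [19] for $R$, computed approximately by finite-difference GMRES [5, 20].

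Put $\tau=\|R(\xi)\|$, $D=D(\xi-F(\xi))$, $U=D^{1/2}$ and
$$b=U\big[F(\xi+R(\xi))-F(\xi)-R(\xi)\big].$$
If $b=0$, let $x=0$. Otherwise start from $y^1=b/\|b\|$ and, for $j=1,\dots,p$, compute
$$a^j=(I-D)y^j+\tau^{-1}U\big[F(\xi+\tau Uy^j)-F(\xi)\big].$$
Let $y^{j+1}$ be the normalized component of $a^j$ orthogonal to $y^1,\dots,y^j$, and stop early if this component vanishes. Choose real $t_j$ minimizing $\|b-\sum t_ja^j\|$, and let $x=\sum t_jy^j$. Then
$$\mathcal N_p(\xi):=\xi-R(\xi)+Ux .$$
This takes at most $p+1$ new evaluations of $F$.

The line search below applies the nonmonotone test of [18], which goes back to [10], to several directions in the manner of direct search [11].

**Algorithm 4.1**

**(Step 0)** Select $\zeta^0\in\mathbb V$, $\theta\in[0,1]$, $\gamma,\delta\in(0,1)$, an integer $M\ge1$ and integers $p_k\ge0$. Put $k=0$.

**(Step 1)** Stop if $\Psi_\alpha(\zeta^k)=0$.

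**(Step 2)** Pick an integer $0\le M_k\le\min\{k,M-1\}$. Find the least integer $l=l_k\ge0$ for which some $d\in\mathcal D(\zeta^k)$ satisfies
$$\Psi_\alpha(\zeta^k+\gamma^ld)\le\max_{0\le j\le M_k}\Psi_\alpha(\zeta^{k-j})-\delta\gamma^{2l}h(\zeta^k).\tag{11}$$
Put $\xi^k=\zeta^k+\gamma^{l_k}d$ for any such $d$.

**(Step 3)** If $p_k\ge1$, $R(\xi^k)\ne0$ and $\Psi_\alpha(\mathcal N_{p_k}(\xi^k))<\Psi_\alpha(\xi^k)$, put $\zeta^{k+1}=\mathcal N_{p_k}(\xi^k)$. Otherwise put $\zeta^{k+1}=\xi^k$. Increase $k$ by one and return to Step 1.

If the algorithm stops, we extend both sequences by the constant $\zeta^*$.

Let $\varrho=(c_\alpha\Psi_\alpha(\zeta^0))^{1/2}$, and let $\mathcal B$ be the closed ball of radius $3\kappa\varrho$ about $\zeta^*$. On the level set $\mathcal L=\{\zeta:\Psi_\alpha(\zeta)\le\Psi_\alpha(\zeta^0)\}$, both $\|R\|$ and $\sqrt h$ are at most $\varrho$. By (7), $\mathcal B$ contains every point within distance $\varrho$ of $\mathcal L$.

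Let $\omega$ be a nondecreasing modulus of continuity of $F'$ on $\mathcal B$. Fix $\bar t\in(0,1]$ with
$$\omega(\bar t\varrho)+(c_\alpha L^2+\delta)\bar t\le\frac1{3\kappa\sqrt m},\tag{12}$$
and put $C_1=16c_\alpha^3L^2$ and $\nu=(1+\delta\gamma^2\bar t^2/C_1)^{-1}<1$.

**Theorem 4.1** *Under Assumption A, Algorithm 4.1 is well defined for every $\theta\in[0,1]$ and every choice of the $p_k$, including $p_k\equiv0$. For all $k$ we have $\gamma^{l_k}\ge\gamma\bar t$ and*
$$\Psi_\alpha(\zeta^k)\le\nu^{k/M}\Psi_\alpha(\zeta^0),\qquad\|\zeta^k-\zeta^*\|\le2\kappa\varrho\,\nu^{k/(2M)}.$$
*Iteration $k$ uses at most $p_k+2+(m+2)(2+\log\bar t/\log\gamma)$ evaluations of $F$.*

**Proof.** Assume inductively that the bound on $\Psi_\alpha$ holds up to index $k$, so that $\zeta^k\in\mathcal L$. Write $h=h(\zeta^k)$ and take $d$ from Proposition 3.1. For $0<t\le1$,
$$\|F(\zeta^k+td)-F(\zeta^k)-tF'(\zeta^k)d\|\le t\sqrt h\,\omega(t\varrho).$$
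Lemma 2.1(a) and $\|v\|\le\sqrt h$ then give
$$\Psi_\alpha(\zeta^k+td)\le\Psi_\alpha(\zeta^k)-th\Big[\frac1{3\kappa\sqrt m}-\omega(t\varrho)-c_\alpha L^2t\Big].$$
By (12), the test (11) holds whenever $\gamma^l\le\bar t$. This proves $\gamma^{l_k}\ge\gamma\bar t$ and the count of evaluations.

By Lemmas 2.1(c) and 3.1,
$$\Psi_\alpha(\xi^k)\le c_\alpha\big(\|R(\zeta^k)\|+3L\sqrt h\big)^2\le16c_\alpha^2L^2h\le C_1\min\{h,\Psi_\alpha(\zeta^k)\}.\tag{13}$$
Inserting $h\ge\Psi_\alpha(\xi^k)/C_1$ into (11) yields
$$\Psi_\alpha(\zeta^{k+1})\le\Psi_\alpha(\xi^k)\le\nu\max_{0\le j\le M_k}\Psi_\alpha(\zeta^{k-j}).\tag{14}$$
The right side is at most $\nu^{1+(k-M+1)/M}\Psi_\alpha(\zeta^0)$, which closes the induction. The bound on the error follows from (7). □

For the sharp rate, suppose that $F'$ is Lipschitz on $\mathcal B$ with constant $H$. Let $z^*=\zeta^*-F(\zeta^*)$, and choose $\lambda_*\in(0,1]$ and an integer $s\ge0$ such that
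$$z^*\text{ has at most }s\text{ nonzero eigenvalues in }(-\lambda_*,\lambda_*),\text{ counted with multiplicity.}\tag{15}$$
This is no restriction. One may always take $s=r$ and $\lambda_*=1$. One may also take $s=0$ and any $\lambda_*\le1$ not exceeding the modulus of any nonzero eigenvalue. Zero eigenvalues are allowed in any number.

Call a nonnegative quantity *moderate* if it is at most
$$C\big(m+\kappa+\beta^{-1}+H+\Psi_\alpha(\zeta^0)+s+\log(1/\lambda_*)\big)^C,$$
where $C$ depends only on $\alpha,\gamma,\delta$ and $M$. By (5), $\log(1/q)$ and its reciprocal are moderate. Taking $\omega(t)=Ht$ and equality in (12) makes $1/\bar t$ and $1/\log(1/\nu)$ moderate.

**Lemma 4.1** *Suppose that $F'$ is $H$-Lipschitz on $\mathcal B$. Let $\xi\in\mathcal L$, $\varepsilon=\|\xi-\zeta^*\|>0$ and $p\ge1$. Assume that*

(a) *$\varepsilon\le\lambda_*q^p/\big(15\kappa^3p^2(1+H)\big)$;*

(b) *no eigenvalue of $z^*$ has modulus in $(q^p\varepsilon,\,q^{-p}\varepsilon)$.*

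*Then $\|\mathcal N_p(\xi)-\zeta^*\|\le(p+1)^{T_1}q^p\varepsilon$ with $T_1$ moderate.*

**Proof.** Use the notation from the definition of $\mathcal N_p$. Put $J=F'(\xi)$, $z=\xi-F(\xi)$ and
$$\Gamma=I-D+DJ,\qquad A_0=I-D+UJU,\qquad b_0=U(J-I)R(\xi).$$
Lemma 3.1 with $\Pi=D$ and $G=J$ gives $\|\Gamma^{-1}\|\le2\kappa$. From $\Gamma U=UA_0$ and $R(\zeta^*)=0$ we obtain
$$\Gamma(\mathcal N_p(\xi)-\zeta^*)=U(A_0x-b_0)+\big[z_+-z^*_+-D(z-z^*)\big]-D\big[F(\xi)-F(\zeta^*)-J(\xi-\zeta^*)\big].\tag{16}$$

We first check that $A_0$ satisfies (8). The map $y\mapsto((I-D)^{1/2}y,Uy)$ is an isometry, and $A_0$ is the corresponding compression of $\operatorname{diag}(I,J)$. So $\|A_0\|\le L$.

If $A_0y=y'$, then $\Gamma Uy=Uy'$, so $\|Uy\|\le2\kappa\|y'\|$. Since $y=y'+U(I-J)Uy$, we get $\|y\|\le(1+4L\kappa)\|y'\|\le5\kappa^2\|y'\|$.

Take $W$ and $X$ from Proposition 3.2. The operator $W$ commutes with $U$. On the subspace $\{y:Uy\in X\}$, which has codimension at most $2m$, the bounds $\rho\le1$ and $W\preceq I$ give
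$$\langle Wy,A_0y\rangle\ge\langle Wy,(I-D)y\rangle+\rho\|Uy\|^2\ge\rho\langle Wy,y\rangle .$$
Thus (8) holds.

Following [5], we treat the finite differences as a perturbation of the matrix. Define $A$ by $Ay^j=a^j$ for the computed pairs, and by $A=A_0$ on the orthogonal complement of these $y^j$. We have $\|a^j-A_0y^j\|\le H\tau/2$ and $\tau\le3\kappa\varepsilon$. Hence (a) gives
$$\|A-A_0\|\le\frac{\sqrt p\,H\tau}2\le\frac{q^p}{10\kappa^2p},\qquad\|b-b_0\|\le\frac{H\tau^2}2\le q^p\tau .$$
These $y^j$ span the Krylov space $\mathcal S$ of $A$ and $b$, and $Ax$ is the orthogonal projection of $b$ onto $A\mathcal S$. In particular $\|x\|\le10\kappa^2\|b\|$. Also $\|b\|\le2L\tau$. Proposition 3.3 yields
$$\|A_0x-b_0\|\le\|Ax-b\|+\|A-A_0\|\|x\|+\|b-b_0\|\le\big[2L(p+1)^{T_0}+2L+1\big]q^p\tau .$$

For the second term of (16), let $\tilde z$ be $z^*$ with all eigenvalues of modulus at most $q^p\varepsilon$ replaced by zero. By (a) and (15), $\|z^*-\tilde z\|\le\sqrt s\,q^p\varepsilon$, and so $\|z-\tilde z\|\le(2L+\sqrt s)\varepsilon$. By (b), the nonzero eigenvalues of $\tilde z$ have modulus at least $q^{-p}\varepsilon$. Lemma 3.2 therefore bounds the second term by
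$$\big[5(2L+\sqrt s)^2+2\sqrt s\,\big]q^p\varepsilon .$$

The third term of (16) has norm at most $H\varepsilon^2/2\le q^p\varepsilon$. Adding the three bounds and applying $\Gamma^{-1}$ proves the lemma. □

We can now prove the main result. Let $\zeta[N]$ denote the last iterate $\zeta^k$ completed within the first $N$ evaluations of $F$.

**Theorem 4.2** *Suppose that Assumption A holds and that $F'$ is $H$-Lipschitz on $\mathcal B$. Run Algorithm 4.1 from any $\zeta^0$, with any $\theta\in[0,1]$ and with $p_k=\lceil\sqrt{k+1}\,\rceil$. Then there is a moderate $T$ such that*
$$\|\zeta[N]-\zeta^*\|\le q(\kappa)^N\exp(TN^{3/4})\qquad\text{for all }N\ge1.\tag{17}$$
*Consequently there is a moderate $T'$ such that, for all $\epsilon,\eta\in(0,1]$, the error is at most $\epsilon$ whenever*
$$N\ge(1+\eta)\frac{\log(1/\epsilon)}{\log(1/q(\kappa))}+\frac{T'}{\eta^4}.\tag{18}$$

**Proof.** All constants $T_i$ below are moderate. Put $\varepsilon_k=\|\xi^k-\zeta^*\|$.

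We begin by showing that the nonmonotone rule cannot undo much of any progress already made. For $k\ge0$ and $j\ge1$,
$$\Psi_\alpha(\zeta^{k+j})\le C_1^M\nu^{j/M-1}\Psi_\alpha(\xi^k).$$
For $j\le M$ this follows by repeated use of (13) and Step 3. For $j>M$ it follows from (14) by induction. Combining it with (7), (13) and Lemma 2.1(c), we find $T_2\ge2$ such that
$$\varepsilon_0\le T_2,\qquad\varepsilon_{k+j}\le T_2\exp(-j/T_2)\,\varepsilon_k,\qquad\|\zeta^{k+j}-\zeta^*\|\le T_2\varepsilon_k\qquad(j\ge1).\tag{19}$$
If $\varepsilon_k>0$, Step 3 ensures $\Psi_\alpha(\zeta^{k+1})\le\Psi_\alpha(\mathcal N_{p_k}(\xi^k))$. After enlarging $T_2$, we thus also have
$$\varepsilon_{k+1}\le T_2\|\mathcal N_{p_k}(\xi^k)-\zeta^*\|.\tag{20}$$

Fix $K\ge1$ with $\varepsilon_K>0$, so that $\varepsilon_k>0$ for all $k\le K$. Put $P=p_{K-1}\le2\sqrt K$. Call $k<K$ *good* if $\xi^k$ and $p_k$ satisfy (a) and (b) of Lemma 4.1, and *bad* otherwise.

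If (a) fails at $k$, then
$$T_2^2\exp(-k/T_2)\ge\varepsilon_k>\frac{\lambda_*q^P}{15\kappa^3P^2(1+H)} .$$
This can happen for at most $T_3P$ indices.

If (a) holds but (b) fails, then $\varepsilon_k\in(q^P\mu,q^{-P}\mu)$, where $\mu$ is the modulus of one of the at most $s$ eigenvalues in (15). If this occurs at $k<k'$ with the same $\mu$, then (19) gives
$$q^{2P}\le\varepsilon_{k'}/\varepsilon_k\le T_2\exp(-(k'-k)/T_2).$$
Thus $k'-k\le T_2(\log T_2+2P\log(1/q))$.

In total there are at most $T_4P$ bad indices, and the sum of $p_k$ over them is at most $T_4P^2\le4T_4K$.

At a good index, Lemma 4.1 and (20) give $\varepsilon_{k+1}\le T_2(K+1)^{T_1}q^{p_k}\varepsilon_k$. At a bad index, $\varepsilon_{k+1}\le T_2\varepsilon_k$. Multiplying these inequalities, we obtain
$$\varepsilon_K\le(K+1)^{T_5K}q^{\Sigma_K},\qquad\Sigma_K:=\sum_{k<K}p_k .\tag{21}$$
This bound is trivially true when $\varepsilon_K=0$.

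By Theorem 4.1, $\zeta^{K+1}$ is available after $B_K:=\Sigma_{K+1}+T_6(K+1)$ evaluations. If $N<B_1$, then $N$ is moderate, and (17) follows from $\|\zeta[N]-\zeta^*\|\le2\kappa\varrho$.

Otherwise let $K$ be the largest integer with $B_K\le N$. From $N<B_{K+1}$ we get $\Sigma_K\ge N-T_7K$. From $N\ge\Sigma_K\ge\frac23K^{3/2}$ we get $K\le2N^{2/3}$. Hence (19) and (21) give
$$\|\zeta[N]-\zeta^*\|\le T_2\varepsilon_K\le q^N\exp\big(T_8N^{2/3}\log(N+1)\big),$$
which implies (17).

Finally, let $T'=(2T/\log(1/q))^4$. For $N\ge T'/\eta^4$, the right side of (17) is at most $q^{(1-\eta/2)N}$. Since $(1-\eta/2)(1+\eta)\ge1$, condition (18) is sufficient. □

The dependence on the cone deserves comment. For a product of $m$ second-order cones we may take $s=2m$ and $\lambda_*=1$. Then $T$ is independent of the sizes of the cones and of the eigenvalues at the solution. For semidefinite blocks, independence of the matrix order requires control of $s$ and $\lambda_*$ in (15). For the nonnegative orthant $m=n$, so the factor $q$ is unchanged but our bound on $T$ grows with $n$.

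## 5 Sharpness of the results

We first show that the algorithm of [18] cannot be kept unchanged under Assumption A.

**Example 5.1** Let $\mathcal K=\mathbb R^3_+$ and $F(\zeta)=A(\zeta-\zeta^*)$, where
$$A=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},\qquad\zeta^*=(\sigma,\sigma,\sigma)^T,\quad\sigma>0 .$$
All principal minors of $A$ are positive, so Assumption A holds. Let $y=(1,-1,0)^T$ and $\zeta^0=\zeta^*+A^{-1}y$.

Where $\zeta_i>\alpha|F_i(\zeta)|$ for all $i$, we have
$$\Psi_\alpha=\tfrac12(\alpha-\alpha^{-1})\|F\|^2,\qquad u=0,\qquad v=(\alpha-\alpha^{-1})F.$$
For large $\sigma$ this region contains $\zeta^0-ty$ for $0\le t\le\alpha$, and hence every trial point $\zeta^0+\gamma^ld_\theta(\zeta^0)$. Since $\langle y,Ay\rangle=-1$,
$$\|F(\zeta^0-ty)\|^2=\|y-tAy\|^2\ge\|y\|^2+2t.$$
So the first line search of [18, Algorithm 4.1] never terminates, whatever $\theta\in[0,1]$ is used. The inequality $\langle v,Av\rangle<0$ also violates the hypothesis of [13] for this merit function.

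The matrix $A$ has eigenvalues with real part $-1/2$, so no positive diagonal $W$ makes $WA$ monotone. Thus Proposition 3.2 fails with $X=\mathbb V$.

There are similar examples with arbitrarily large blocks. Let $A$ act on the span of three unit vectors, one from each of three blocks, and let the identity act on the orthogonal complement. The constants in (4) are then independent of the block sizes.

We next show that the factor $q$ is best possible. The argument is of a classical kind. It combines a polynomial lower bound on a spectral set, as in [2], with the resisting oracle technique of [17].

**Theorem 5.1** *Let $0<\rho<L$ and $N\ge1$, and let $\dim\mathbb V$ be sufficiently large. Consider any deterministic method that evaluates $F$ at $N$ points and then returns a point $\hat\zeta$. There is an affine, $\rho$-strongly monotone, $L$-Lipschitz mapping $F$ such that $\|\zeta^*-2e\|=1$, all eigenvalues of $\zeta^*-F(\zeta^*)$ are at least $1$, and*
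$$\|\hat\zeta-\zeta^*\|\ge q(L/\rho)^N.$$

**Proof.** Let $g$ be as in (6), and let $\varpi$ be the harmonic measure at $0$ of the exterior of $\Omega(\rho,L)$. Let $f$ be a polynomial of degree at most $N$ with $f(0)=1$. The function $\log|f|-Ng$ is subharmonic in that exterior and bounded above. With Jensen's inequality this gives
$$N\log q\le\int\log|f|\,d\varpi\le\tfrac12\log\int|f|^2d\varpi .$$
By Carathéodory's theorem, there are points $t_1,\dots,t_k\in\Omega(\rho,L)$ and probabilities $\pi_j$ that reproduce all moments $\int t^a\bar t^{\,b}d\varpi$ with $0\le a,b\le N$.

Let $B=\operatorname{diag}(t_j)$ act on $\mathbb C^k\cong\mathbb R^{2k}$, and put $x^*=(\sqrt{\pi_j})_j$ and $b=Bx^*$. Then $B$ is $\rho$-strongly monotone, $\|B\|\le L$ and $\|x^*\|=1$. Also $\|f(B)x^*\|\ge q^N$ for every real $f$ as above. Equivalently,
$$\operatorname{dist}\big(x^*,\operatorname{span}\{b,\dots,B^{N-1}b\}\big)\ge q^N.\tag{22}$$
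In particular $b,\dots,B^Nb$ are independent, since otherwise this span would be invariant and would contain $x^*$. Orthonormalize them in order, and complete the result to an orthonormal basis $y^1,\dots,y^{2k}$.

Suppose $\dim\mathbb V\ge2k+N+1$. We construct a linear isometry $Q:\mathbb R^{2k}\to\mathbb V$ while the method runs, and set
$$F(2e+x)=QBQ^Tx+L(x-QQ^Tx)-Qb .$$
When the $j$th query $2e+x^j$ arrives, choose the unit vector $Qy^j$ orthogonal to $Qy^1,\dots,Qy^{j-1}$ and to $x^1,\dots,x^j$. After the output is produced, choose the remaining images orthonormal, and orthogonal to the earlier images, to all the $x^j$, and to $\hat\zeta-2e$.

Then $Q^Tx^j\in\operatorname{span}\{y^1,\dots,y^{j-1}\}$. So the $j$th answer depends only on $x^j$ and $Qy^1,\dots,Qy^j$, and the construction is consistent.

The mapping $F$ has the required constants and vanishes at $\zeta^*=2e+Qx^*$. The eigenvalues of this point lie in $[1,3]$, so it solves (1). Finally $Q^T(\hat\zeta-2e)\in\operatorname{span}\{y^1,\dots,y^N\}$, and (22) gives
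$$\|\hat\zeta-\zeta^*\|\ge\|Q^T(\hat\zeta-2e)-x^*\|\ge q^N.\qquad\square$$

Take $\rho\le1\le L$, a single second-order cone, and $\zeta^0=2e$. These instances have $m=1$, $H=0$, $s=0$, $\lambda_*=1$ and $\Psi_\alpha(\zeta^0)\le9c_\alpha L^2$. Every moderate quantity is therefore bounded on them independently of $N$. It follows that no deterministic method satisfies (17) with a factor smaller than $q(\kappa)$.

## 6 Conclusion

For Lipschitz, continuously differentiable mappings, the R-linear convergence theorem of Pan and Chen extends from strong monotonicity to the uniform Cartesian P-property, and to all $\theta\in[0,1]$, once the set of search directions is enlarged. When the Jacobian is locally Lipschitz, a Krylov correction attains the factor $q(L/\rho)$ per evaluation. No deterministic method can improve this factor uniformly in the dimension, even under strong monotonicity.

These are worst-case results in exact arithmetic. We have not tried to reduce the degree of the polynomial that bounds $T$, and we report no numerical experiments. Two questions remain: whether the dependence of $T$ on (15) can be removed for semidefinite blocks, and what the best factor is when $F$ is not differentiable.

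## References

[1] A. Agrachev and A. Lerario, *Systems of quadratic inequalities*, Proceedings of the London Mathematical Society, vol. 105, pp. 622-660, 2012.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, Proceedings of AISTATS, 2020.

[3] B. Beckermann, S. A. Goreinov and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM Journal on Matrix Analysis and Applications, vol. 27, pp. 772-778, 2005.

[4] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, arXiv:2005.12960, 2020.

[5] P. N. Brown, *A local convergence theory for combined inexact-Newton/finite-difference projection methods*, SIAM Journal on Numerical Analysis, vol. 24, pp. 407-434, 1987.

[6] X. Chen and H. Qi, *Cartesian P-property and its applications to the semidefinite linear complementarity problem*, Mathematical Programming, vol. 106, pp. 177-201, 2006.

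[7] C. B. Chua and P. Yi, *A continuation method for nonlinear complementarity problems over symmetric cones*, SIAM Journal on Optimization, vol. 20, pp. 2560-2583, 2010.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[9] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[10] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM Journal on Numerical Analysis, vol. 23, pp. 707-716, 1986.

[11] T. G. Kolda, R. M. Lewis and V. Torczon, *Optimization by direct search: new perspectives on some classical and modern methods*, SIAM Review, vol. 45, pp. 385-482, 2003.

[12] L. C. Kong, L. Tunçel and N. H. Xiu, *Vector-valued implicit Lagrangian for symmetric cone complementarity problems*, Asia-Pacific Journal of Operational Research, vol. 26, pp. 199-233, 2009.

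[13] M. H. Li, K. W. Meng and X. Q. Yang, *Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, arXiv:2212.02759, 2022.

[14] O. L. Mangasarian and M. V. Solodov, *Nonlinear complementarity as unconstrained and constrained minimization*, Mathematical Programming, vol. 62, pp. 277-297, 1993.

[15] O. L. Mangasarian and M. V. Solodov, *A linearly convergent derivative-free descent method for strongly monotone complementarity problems*, Computational Optimization and Applications, vol. 14, pp. 5-16, 1999.

[16] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM Journal on Numerical Analysis, vol. 34, pp. 513-516, 1997.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] S.-H. Pan and J.-S. Chen, *An R-linearly convergent nonmonotone derivative-free method for symmetric cone complementarity problems*, Advanced Modeling and Optimization, vol. 13, no. 2, 2011.

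[19] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming, vol. 58, pp. 353-367, 1993.

[20] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM Journal on Scientific and Statistical Computing, vol. 7, pp. 856-869, 1986.

[21] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Mathematics of Operations Research, vol. 33, pp. 421-445, 2008.

[22] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, Journal of Computational and Applied Mathematics, vol. 60, pp. 237-252, 1995.

[23] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Mathematical Programming, vol. 47, pp. 53-63, 1990.
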